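# Distributed Learning of Principal Eigenspaces without Moment Constraints: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

Principal eigenspaces of heavy-tailed data held on several machines can be estimated in one round, by averaging the eigenprojections of the local spatial Kendall's tau matrices. He, Liu and Wang obtained the convergence rate of this estimator from matrix concentration, a second-order perturbation theorem and two-sided eigenvalue estimates. In this article we give a short proof that needs none of these tools. The bias is bounded by taking expectations in a commutation relation, and the fluctuation by two applications of the scalar Khintchine inequality. The overall rate and the bias bound follow under weaker hypotheses, and without the earlier factors in the rank and the logarithm of the dimension. The separate variance bound involves the eigengap of the mean local projector, which the earlier proof treats as a constant. An example shows that this eigengap cannot be dropped in general.

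**Keywords:** Distributed learning; Elliptical distribution; Principal eigenspace; Spatial Kendall's tau matrix.

## 1 Introduction

Principal component analysis (PCA) based on the sample covariance matrix is unreliable under heavy tails. For elliptical data, a standard remedy is the spatial Kendall's tau matrix of Choi and Marden (1998). It is bounded and has the same eigenvectors as the scatter matrix. Han and Liu (2018) developed its high-dimensional theory.

When $N=mn$ observations are divided among $m$ machines, Fan et al. (2019) proposed to average the local rank-$K$ eigenprojections and extract the leading eigenvectors of the average. He, Liu and Wang (2022), henceforth HLW, combined this scheme with Kendall's tau. In the notation of Sections 2 and 3, their main result is

$$
\|\rho(\widetilde V_K,V_K)\|_{\psi_1}\le C_1\,\kappa rK^{3/2}\sqrt{\frac{\log p}{N}}+C_2\,\kappa^2r^2K^{5/2}\,\frac{m\log p}{N}. \tag{1.1}
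$$

They assume $\log p=o(n)$ and that the eigenvalues of the scatter matrix satisfy

$$
\lambda_1/\lambda_p\le Cp^{\alpha}\ \text{ for some }\alpha<1/2,\qquad \lambda_K/\lambda_{K+1}\ge 1+\delta . \tag{1.2}
$$

Their proof draws on five outside results:

- the two-sided eigenvalue estimates of Han and Liu (2018);
- a matrix Bernstein inequality for U-statistics from the same paper;
- the Davis–Kahan variant of Yu, Wang and Samworth (2015);
- a concentration lemma for sub-exponential vectors from Fan et al. (2019);
- the bias theorem of Fan et al. (2019), which rests on a second-order expansion of spectral projectors.

The later few-round analysis of Li, Zhang and Zhou (2025) also treats Kendall's tau through spectral-norm concentration.

In this work we prove (1.1) directly, with three simplifications. Firstly, a sample matrix commutes with its own eigenprojector, and the expectation of this relation already bounds the bias. No expansion or small-perturbation event is needed. Secondly, we stay in the Frobenius norm, in which the kernel has length one. A single moment inequality then serves both within and across machines. Thirdly, we subtract two population eigenvalues before estimating them. This gives the eigengap in one line and removes (1.2). The outcome is

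$$
\|\rho(\widetilde V_K,V_K)\|_{\psi_1}\lesssim \frac{\kappa r}{\sqrt N}+\frac{\kappa^2r^2m}{N}\qquad\text{for all } m\ge1,\ n\ge2 .
$$

Several ingredients are known, and we reprove them for completeness. The split into bias and variance follows Fan et al. (2019). Lemma A.1 is the curvature argument of Vu and Lei (2013). Lemma A.3 is a Marcinkiewicz–Zygmund inequality, and the pairing device used with it is due to Hoeffding (1963). The integral in Lemma A.4 is from Dürre, Tyler and Vogel (2016). Reading off-diagonal blocks from a Sylvester equation goes back to Davis and Kahan (1970). The unit Frobenius norm of the kernel is also used by Li, Cai and Hu (2026), for Gaussian approximation. Our contribution is the resulting proof, in particular the averaged commutator argument of Lemma A.2. It replaces expansions such as those of Koltchinskii and Lounici (2016) and Fan et al. (2019).

Section 2 fixes notation and Section 3 recalls the estimator. Section 4 states the results and compares them with those of HLW. Section 5 treats factor models, and Section 6 concludes. The proofs are in the appendices.

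## 2 Notations and Preliminaries

Fix integers $1\le K<p$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. For a random matrix or scalar $Y$, put

$$
\|Y\|_{L^q}=(\mathbb E\|Y\|_F^q)^{1/q},\qquad \|Y\|_{\psi_1}=\sup_{q\ge1}\|Y\|_{L^q}/q .
$$

A symmetric $p\times p$ matrix $A$ has eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_p(A)$ and eigengap $\Delta(A)=\lambda_K(A)-\lambda_{K+1}(A)$. A *leading projector* of $A$ is a matrix $VV^\top$, where the columns of $V$ are orthonormal eigenvectors for the $K$ largest eigenvalues. It is unique when $\Delta(A)>0$. For $V,W$ with orthonormal columns, $\rho(V,W)=\|VV^\top-WW^\top\|_F$.

We use Khintchine's inequality (see Haagerup, 1981). For independent uniform signs $\varepsilon_i$, real numbers $a_i$ and $q\ge2$,

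$$
\Big\|\sum_i\varepsilon_ia_i\Big\|_{L^q}^2\le q\sum_ia_i^2. \tag{2.1}
$$

**Elliptical distributions and Kendall's tau.** We write $X\sim ED_p(\mu,\Sigma,\xi)$ if $X\overset d=\mu+\xi\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and $\xi\ge0$ is independent of $U$. As in HLW, $\mathbb P(\xi=0)=0$, so two independent observations are almost surely distinct. With $X'$ an independent copy of $X$, the kernel and the population Kendall's tau matrix are

$$
h(x,y)=\frac{(x-y)(x-y)^\top}{\|x-y\|_2^2},\qquad T=\mathbb E\,h(X,X').
$$

Note that $\|h(x,y)\|_F=1$.

## 3 The Distributed Estimator

Each of $m\ge1$ machines holds $n\ge2$ observations. All $N=mn$ observations are independent copies of $X$. The target is $P=V_KV_K^\top$, the leading projector of $\Sigma$. The algorithm of HLW has two steps.

**Step 1.** Machine $l$ computes a leading projector $\widehat P^{(l)}$ of
$$\widehat T^{(l)}=\binom n2^{-1}\sum_{i<j}h\big(X_i^{(l)},X_j^{(l)}\big).$$

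**Step 2.** The central server outputs a leading projector $\widetilde P=\widetilde V_K\widetilde V_K^\top$ of
$$\widetilde\Sigma=\frac1m\sum_{l=1}^m\widehat P^{(l)}.$$

Ties among eigenvalues may be broken in any measurable way, provided the $\widehat P^{(l)}$ remain independent and identically distributed. Let $\Sigma^*=\mathbb E\widehat P^{(1)}$, and let $P^*=V_K^*V_K^{*\top}$ be any leading projector of $\Sigma^*$.

## 4 Theoretical Properties

We need only the following condition, which is weaker than (1.2).

**Assumption 4.1.** $X\sim ED_p(\mu,\Sigma,\xi)$, where $\Sigma$ is positive definite and $\Delta(\Sigma)>0$.

Put $\kappa=\lambda_1(\Sigma)/\Delta(\Sigma)$ and $r=\mathrm{Tr}(\Sigma)/\lambda_1(\Sigma)$, so that $\kappa r=\mathrm{Tr}(\Sigma)/\Delta(\Sigma)$. We bound the variance term first and the bias term second.

**Theorem 4.1.** *Under Assumption 4.1,*

$$
\|\widetilde\Sigma-\Sigma^*\|_{\psi_1}\lesssim\frac{\kappa r}{\sqrt N}
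\qquad\text{and}\qquad
\Delta(\Sigma^*)\,\|\rho(\widetilde V_K,V_K^*)\|_{\psi_1}\lesssim\frac{\kappa r}{\sqrt N}.
$$

**Theorem 4.2.** *Under Assumption 4.1,*

$$
\rho(V_K^*,V_K)\le2\|\Sigma^*-P\|_F\lesssim\frac{\kappa^2r^2m}{N}.
$$

The two matrix bounds combine to give the main result.

**Corollary 4.1.** *Under Assumption 4.1,*

$$
\|\rho(\widetilde V_K,V_K)\|_{\psi_1}\lesssim\frac{\kappa r}{\sqrt N}+\frac{\kappa^2r^2m}{N}.
$$

*In particular, if $m\le C\sqrt N/(\kappa r)$, then $\|\rho(\widetilde V_K,V_K)\|_{\psi_1}\lesssim(1+C)\,\kappa r/\sqrt N$.*

Since $K\ge1$ and $\log p\ge\log2$, Theorem 4.2 implies Theorem 4.2 of HLW. Likewise, Corollary 4.1 implies both assertions of their Corollary 4.1: the bound (1.1), and the full-sample rate when $m\lesssim(N/\log p)^{1/2}/(\kappa rK)$.

**Remark 4.1.** Theorem 4.1 of HLW states
$$\|\rho(\widetilde V_K,V_K^*)\|_{\psi_1}\lesssim\kappa rK^{3/2}\sqrt{\log p/N}$$
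under (1.2) and $\log p=o(N)$ alone. Its proof divides by $\Delta(\Sigma^*)$ and treats this number as a constant. An auxiliary lemma there justifies this when $\|\Sigma^*-P\|_2\le1/4$. That condition is an explicit hypothesis in Theorem 1 of Fan et al. (2019), but it is missing from the statement in HLW.

Under that condition, Weyl's inequality gives $\Delta(\Sigma^*)\ge1/2$, and our Theorem 4.1 yields the sharper bound $\kappa r/\sqrt N$. By Theorem 4.2, the condition holds once $n\ge C_0\kappa^2r^2$ for an absolute constant $C_0$. With no condition on $n$ or $\Sigma^*$, the printed statement is false, as Appendix C shows. Theorem 4.2 and Corollary 4.1 above need no such condition.

## 5 Extension to Elliptical Factor Models

Let $X=Lf+u$ with $(f,u)$ jointly elliptical, so that $\Sigma=LL^\top+\Sigma_u$ with $L\in\mathbb R^{p\times K}$. Suppose that $K$ is fixed, and that the eigenvalues of $L^\top L/p$ and of $\Sigma_u$ stay bounded away from zero and infinity as $p\to\infty$. This strong-factor case is excluded by (1.2).

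Here $\mathrm{Tr}(\Sigma)=O(p)$ and $\Delta(\Sigma)\ge\lambda_K(LL^\top)-\|\Sigma_u\|_2$, so $\kappa r=O(1)$. Let $P_L$ be the projector onto the column space of $L$. Lemma A.1 gives $\|P-P_L\|_F\le2\|\Sigma_u\|_F/\lambda_K(LL^\top)=O(p^{-1/2})$. Hence, by Corollary 4.1,

$$
\|\widetilde P-P_L\|_{\psi_1}=O\big(N^{-1/2}+n^{-1}+p^{-1/2}\big).
$$

## 6 Discussion

The proof uses three properties of the local matrices: they are unbiased for $T$, they are averages of a kernel bounded in Frobenius norm, and $T$ has an eigengap at the target eigenspace. Ellipticity is needed only for the last property.

The example in Appendix C has $n\le K$, so its local eigenspaces are not unique. We do not know whether the factor $\Delta(\Sigma^*)$ in Theorem 4.1 can be removed when $K<n<C_0\kappa^2r^2$. The argument of HLW does not settle this either.

## Appendix A: Auxiliary Lemmas

**Lemma A.1.** *If $P_A,P_B$ are leading projectors of symmetric matrices $A,B$, then*

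$$\Delta(A)\,\|P_B-P_A\|_F\le2\|B-A\|_F.$$

*Proof.* Use an eigenbasis of $A$ in which $P_A=\mathrm{diag}(I_K,0)$, and split $D=P_B-P_A$ into blocks accordingly. Since $0\preceq P_B\preceq I$ and $\mathrm{Tr}\,D=0$,

$$
D_{11}\preceq0\preceq D_{22},\qquad \mathrm{Tr}\,D_{22}=-\mathrm{Tr}\,D_{11}=K-\langle P_A,P_B\rangle=\tfrac12\|D\|_F^2. \tag{A.1}
$$

Therefore

$$\langle A,D\rangle\le\lambda_K(A)\,\mathrm{Tr}\,D_{11}+\lambda_{K+1}(A)\,\mathrm{Tr}\,D_{22}=-\tfrac12\Delta(A)\|D\|_F^2.$$

Exchanging $A$ and $B$ gives $\langle B,D\rangle\ge0$. Thus $\tfrac12\Delta(A)\|D\|_F^2\le\langle B-A,D\rangle\le\|B-A\|_F\|D\|_F$. ∎

**Lemma A.2.** *Let $B$ be a bounded random symmetric matrix with mean $A$, and suppose $\Delta=\Delta(A)>0$. For any measurable choice of leading projector $P_B$,*

$$\|\mathbb EP_B-P_A\|_F\le 8\,\mathbb E\|B-A\|_F^2/\Delta^2 .$$

*Proof.* Keep the basis and blocks above, and put $H=B-A$, $D=P_B-P_A$ and $M=\mathbb ED$. Lemma A.1 gives $\|D\|_F\le2\|H\|_F/\Delta$.

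The Frobenius norm of a semidefinite matrix is at most the absolute value of its trace. So by (A.1), the block-diagonal part of $M$ has Frobenius norm at most
$$\mathbb E\|D\|_F^2\le4\,\mathbb E\|H\|_F^2/\Delta^2.$$

For the off-diagonal blocks, note that $A+H$ commutes with $P_A+D$, and $A$ commutes with $P_A$. Hence
$$AD-DA=(P_AH-HP_A)+(DH-HD).$$
Since $\mathbb EH=0$, taking expectations gives

$$
AM-MA=\mathbb E(DH-HD).
$$

The $(i,j)$ entry on the left is $(\lambda_i(A)-\lambda_j(A))M_{ij}$, and $|\lambda_i(A)-\lambda_j(A)|\ge\Delta$ on the off-diagonal blocks. The off-diagonal part of $M$ therefore has Frobenius norm at most
$$2\,\mathbb E\big(\|D\|_F\|H\|_F\big)/\Delta\le4\,\mathbb E\|H\|_F^2/\Delta^2.$$
Adding the two bounds proves the lemma. ∎

**Lemma A.3.** *Let $Y_1,\dots,Y_k$ be bounded i.i.d. random matrices. For any fixed matrix $Y_0$ and any $q\ge2$,*

$$\Big\|\frac1k\sum_{i=1}^kY_i-\mathbb EY_1\Big\|_{L^q}\le2\sqrt{q/k}\;\|Y_1-Y_0\|_{L^q}.$$

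*Proof.* By translation we may take $Y_0=0$. With independent copies $Y_i'$ and independent signs $\varepsilon_i$, Jensen's inequality and symmetry give

$$
\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_{L^q}\le\Big\|\sum_i\varepsilon_i(Y_i-Y_i')\Big\|_{L^q}\le2\Big\|\sum_i\varepsilon_iY_i\Big\|_{L^q}.
$$

For fixed matrices $y_i$, the triangle inequality in $L^{q/2}$ and (2.1), applied entry by entry, give

$$
\Big\|\sum_i\varepsilon_iy_i\Big\|_{L^q}^2\le\sum_{a,b}\Big\|\sum_i\varepsilon_i(y_i)_{ab}\Big\|_{L^q}^2\le q\sum_i\|y_i\|_F^2 .
$$

Applying this conditionally on the $Y_i$, we get
$$\Big\|\sum_i\varepsilon_iY_i\Big\|_{L^q}^2\le q\,\Big\|\sum_i\|Y_i\|_F^2\Big\|_{L^{q/2}}\le qk\,\|Y_1\|_{L^q}^2. \qquad ∎$$

**Lemma A.4.** *Under Assumption 4.1, $P$ is the leading projector of $T$, and $\Delta(T)\ge1/(3\kappa r)$.*

*Proof.* Take coordinates in which $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p$. The vector $\Sigma^{-1/2}(X-X')$ is almost surely nonzero and has a rotation-invariant law. Its direction is therefore distributed as that of $g\sim N(0,I_p)$, and

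$$T_{ij}=\mathbb E\big(\sqrt{\lambda_i\lambda_j}\,g_ig_j/Q\big),\qquad Q=\sum_a\lambda_ag_a^2.$$

Changing the sign of one coordinate of $g$ shows that $T$ is diagonal. Writing $1/Q=\int_0^\infty e^{-tQ}\,dt$ and evaluating the Gaussian integrals gives

$$
T_{ii}=\int_0^\infty\frac{\lambda_i}{1+2t\lambda_i}\prod_a(1+2t\lambda_a)^{-1/2}\,dt .
$$

For $i\le K<j$, subtract and use $1+x\le e^x$ together with $\lambda_i+\lambda_j\le\mathrm{Tr}\,\Sigma$:

$$
T_{ii}-T_{jj}=(\lambda_i-\lambda_j)\int_0^\infty\frac{\prod_a(1+2t\lambda_a)^{-1/2}}{(1+2t\lambda_i)(1+2t\lambda_j)}\,dt
\ge\Delta(\Sigma)\int_0^\infty e^{-3t\,\mathrm{Tr}\,\Sigma}\,dt=\frac1{3\kappa r}. \qquad ∎
$$

## Appendix B: Proof of the Main Theorems

### Proof of Theorem 4.1

Consider one machine and omit its index. Let $k=\lfloor n/2\rfloor$. The matrix $\widehat T$ is the average, over all permutations $\pi$ of $\{1,\dots,n\}$, of

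$$\frac1k\sum_{i=1}^kh\big(X_{\pi(2i-1)},X_{\pi(2i)}\big).$$

Each of these is a mean of $k$ i.i.d. matrices with expectation $T$ and Frobenius norm one. The triangle inequality and Lemma A.3 with $Y_0=0$ give

$$
\|\widehat T-T\|_{L^q}\le2\sqrt{q/k}\le4\sqrt{q/n},\qquad q\ge2. \tag{B.1}
$$

By Lemmas A.1 and A.4, $\|\widehat P-P\|_F\le6\kappa r\|\widehat T-T\|_F$. Now apply Lemma A.3 across the machines, with $Y_0=P$:

$$
\|\widetilde\Sigma-\Sigma^*\|_{L^q}\le2\sqrt{q/m}\cdot6\kappa r\cdot4\sqrt{q/n}=48\,q\,\kappa r/\sqrt N,\qquad q\ge2 .
$$

For $1\le q<2$, the $L^q$ norm is at most the $L^2$ norm. Hence $\|\widetilde\Sigma-\Sigma^*\|_{\psi_1}\le96\,\kappa r/\sqrt N$. The second assertion follows from Lemma A.1 with $A=\Sigma^*$ and $B=\widetilde\Sigma$. ∎

### Proof of Theorem 4.2

The matrix $P$ is its own leading projector and $\Delta(P)=1$. So Lemma A.1 gives $\rho(V_K^*,V_K)\le2\|\Sigma^*-P\|_F$. Since $\mathbb E\widehat T=T$, Lemmas A.2 and A.4 and (B.1) with $q=2$ give

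$$
\|\Sigma^*-P\|_F\le8\,(3\kappa r)^2\cdot\frac{32}{n}\lesssim\frac{\kappa^2r^2m}{N}. \qquad ∎
$$

### Proof of Corollary 4.1

Lemma A.1 with $A=P$ and $B=\widetilde\Sigma$ gives

$$
\rho(\widetilde V_K,V_K)\le2\|\widetilde\Sigma-P\|_F\le2\|\widetilde\Sigma-\Sigma^*\|_F+2\|\Sigma^*-P\|_F .
$$

Take $\psi_1$ norms and insert the matrix bounds of Theorems 4.1 and 4.2. If $m\le C\sqrt N/(\kappa r)$, then $\kappa^2r^2m/N\le C\kappa r/\sqrt N$, which gives the last assertion. ∎

## Appendix C: An Example for Remark 4.1

This example is not used in the proofs above. Fix $p\ge5$, take $K=n=2$, and let the data be Gaussian with $\Sigma=\mathrm{diag}(2,2,1,\dots,1)$. Then (1.2) holds, and $\log p=o(N)$ as $m\to\infty$.

Each local matrix has the form $uu^\top$, so every plane containing $u$ is a leading eigenspace. Choose the plane spanned by $u$ and the last coordinate vector $e_p$. Then
$$\widehat P^{(l)}=e_pe_p^\top+w_lw_l^\top$$
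for a unit vector $w_l\perp e_p$. Likewise $\widetilde P=e_pe_p^\top+\tilde v\tilde v^\top$, where $\tilde v$ is a top eigenvector of $\sum_lw_lw_l^\top$, chosen uniformly in the event of a tie.

The laws of $w_lw_l^\top$ and $\tilde v\tilde v^\top$ are invariant under orthogonal maps of the coordinate blocks $\{1,2\}$ and $\{3,\dots,p-1\}$. Their expectations are therefore scalar on each block and have trace one. Both blocks have size at least two, so both expectations have spectral norm at most $1/2$. It follows that $P^*=e_pe_p^\top+vv^\top$ for some fixed unit vector $v\perp e_p$, and

$$
\mathbb E\,\rho(\widetilde V_K,V_K^*)^2=2-2\,\mathbb E(\tilde v^\top v)^2\ge1 .
$$

Since $\rho(\widetilde V_K,V_K^*)\le\sqrt2$ here, we get $\|\rho(\widetilde V_K,V_K^*)\|_{\psi_1}\ge\mathbb E\,\rho(\widetilde V_K,V_K^*)\ge1/\sqrt2$ for every $m$. On the other hand, $\kappa rK^{3/2}\sqrt{\log p/N}\to0$ as $m\to\infty$.
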